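# Causal ordering and conditional independences for linear equations that look ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon's causal ordering algorithm reads causal relations and conditional independences off a set of equations, provided that each of its clusters can be solved uniquely. When equations contain future values, as in rational expectations models, this can fail even though the whole system has a unique stable solution. Effects then run against the ordering. We determine what replaces the ordering for linear difference equations that have no unit roots and in which every equation has its own current variable. Each cluster carries an integer index, and one network flow on these indices yields a *balanced ordering graph*. We prove three exact results for generic coefficients, under a flexibility condition that holds for every cluster with index $-1$, $0$ or $1$ and for every cluster without gaps in its leads and lags. The system is uniquely solvable if and only if the flow exists. In that case the rank of every causal effect equals a minimum cut, and a separation criterion gives exactly the conditional independences between paths that hold for all independent inputs. Necessity of the flow, the upper bound on the rank and soundness of the separation criterion hold for all coefficients. An example shows that the solvability criterion can fail without flexibility.

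## 1. Introduction

A set of equations does not say which of its variables are causes. Simon (1953) proposed to derive this from the order in which the equations can be solved. Blom, van Diepen and Mooij (2021) made the proposal into a theory of interventions and conditional independence. Their theorems assume that every cluster of equations determines its own variables uniquely, once the variables of earlier clusters are given.

For static linear equations this assumption costs nothing, because a block triangular matrix with square diagonal blocks is invertible only if these blocks are. For equations between time paths it is a real restriction. An early cluster may have many stable solutions, while a later cluster has a stable solution for only one of them. The later cluster then determines the earlier one. This happens on open sets of parameters in standard economic models.

We extend causal ordering to such systems of linear equations. The only information needed beyond Simon's graph is one integer per cluster. For generic coefficients and flexible clusters (Definition 3), the graph and these integers decide whether the system is uniquely solvable, which interventions have which effects, and which conditional independences are implied. The following example introduces the main notions.

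**Example 1.** Consider a simplified version of the monetary and fiscal policy model of Leeper (1991). The variables are the interest rate $i$, inflation $\pi$, government spending $g$, taxes $\tau$ and debt $b$, all measured as deviations from a steady state. For $t\ge0$,

$$
\begin{aligned}
f_i:&\quad i(t)-\pi(t+1)=u_i(t),\\
f_\pi:&\quad i(t)-\alpha\,\pi(t)=u_\pi(t),\\
f_g:&\quad g(t)=u_g(t),\\
f_\tau:&\quad \tau(t)-\gamma\, b(t-1)=u_\tau(t),\\
f_b:&\quad b(t)-r\big(b(t-1)+i(t-1)-\pi(t)\big)+\tau(t)-g(t)=u_b(t).
\end{aligned}
$$

Here $r>1$, all variables vanish before time $0$, and all paths must be square summable. Put $\rho=r-\gamma$. There is a unique solution in two regimes: (I) $|\alpha|>1>|\rho|$, and (II) $|\alpha|<1<|\rho|$.

*Graphical representations.* In both regimes Simon's algorithm returns

$$
\{i,\pi,f_i,f_\pi\}\;\longrightarrow\;\{b,\tau,f_b,f_\tau\}\;\longleftarrow\;\{g,f_g\}.
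$$

In regime I each cluster is uniquely solvable. In regime II the monetary cluster has one degree of freedom to spare, namely $\pi(t)=c\alpha^t$, and the fiscal cluster lacks one, because debt explodes unless its input satisfies a linear condition. Their indices are $+1$ and $-1$. Our algorithm sends one unit of flow from the first to the second and merges them.

*Soft interventions.* Simon's graph has no directed path from spending to inflation. Yet in regime II, if only $u_g$ is nonzero, stability of debt fixes $c$ and gives

$$
\pi(t)=\frac{\alpha^t}{r}\sum_{s\ge0}\rho^{-s}u_g(s).
$$

Spending affects inflation, through a single linear functional of its path. Theorem 9 reads the number of such functionals off the graph.

*Markov property.* With independent inputs, $g$ and $\pi$ are independent in regime I but in general not in regime II. Theorem 8 distinguishes the two cases.

*Perfect interventions.* Fixing $i$ and $\pi$ leaves a uniquely solvable system in regime I. In regime II it does not, although the target is one of Simon's clusters. Theorem 11 says which clusters can be targeted.

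### 1.1 Systems of difference equations

Let $\ell^2$ be the space of square-summable sequences on $\{0,1,2,\dots\}$. For a finite set $I$, let $\ell^2(I)$ be the product of copies of $\ell^2$ indexed by $I$.

**Definition 1.** A *system* consists of finite sets $V$ of variables and $F$ of equations, a finite *pattern* $\mathcal K\subseteq F\times V\times\mathbb Z$, and real coefficients $a=(a_{fvk})_{(f,v,k)\in\mathcal K}$. Equation $f$ reads

$$
\sum_{v,k}a_{fvk}\,x_v(t+k)=u_f(t),\qquad t\ge0, \tag{1}
$$

with $x_v(t)=0$ for $t<0$. We write this as $Tx=u$, with $T:\ell^2(V)\to\ell^2(F)$. The *symbol* is the matrix $\Phi(z)$ with entries $\sum_k a_{fvk}z^k$. The *bipartite graph* $\mathcal B$ joins $f$ and $v$ if $(f,v,k)\in\mathcal K$ for some $k$. Throughout we assume:

* **(A1)** The edges with $(f,v,0)\in\mathcal K$ contain a perfect matching $M$.
* **(A2)** $\det\Phi(z)\neq0$ for $|z|=1$.

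The system is *determinate* if $T$ is bijective. It is *generic* if its coefficients are algebraically independent over $\mathbb Q$.

Assumption (A1) says that the equations can be assigned distinct current variables, and (A2) excludes unit roots. Genericity excludes a Lebesgue null set of coefficients and preserves the zeros prescribed by the pattern. Fixed nonzero initial values can be moved to the right-hand side. Section 6.2 explains how (1) arises from stochastic rational expectations models.

### 1.2 Related work and contributions

Simon's clusters are the blocks of the decomposition of Dulmage and Mendelsohn (1958). Iwasaki and Simon (1994) applied causal ordering to dynamical systems. Blom et al. (2021) proved a Markov property and results on interventions, and Mooij (2026) gave a stronger Markov property and a do-calculus. Both of these papers assume unique solvability cluster by cluster. We drop that assumption for systems of the form (1).

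Determinacy is usually checked by the root count and the rank condition of Blanchard and Kahn (1980). Onatski (2006) showed that for generic *unrestricted* systems it suffices that the winding number of $\det\Phi$ vanishes; see also Al-Sadoon (2018, 2024). Sims (2007) objected that this count can fail in restricted families of models. Funovits (2020) counts solutions under parameter restrictions, subject to a rank condition. The 2016 working paper version of Al-Sadoon (2018) studies when block triangular systems can be solved sequentially. That a triangular Toeplitz operator can be invertible when its diagonal blocks are not is classical (Gohberg and Krein, 1958), and the economic mechanism is that of Leeper (1991).

To our knowledge, Theorem 5 is the first criterion that replaces the rank condition by a graphical one for generic systems with zero restrictions. It covers every pattern satisfying (A1) when the indices lie in $\{-1,0,1\}$, and all indices when the clusters have no gaps. Theorems 8, 9 and 11 rest on it.

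Several tools come from elsewhere. We use a theorem of Esterov (2019) on Galois groups of sparse polynomial systems. Treating generic coefficients as algebraically independent numbers follows Murota (2000). The merging step of our algorithm is the description of all minimum cuts by Picard and Queyranne (1980). Our separation criterion is the moralization criterion of Lauritzen et al. (1990), proved for static linear feedback models by Spirtes (1995) and Koster (1996), with a different notion of ancestor.

## 2. Causal ordering and unique solvability

In this section we attach an index to each of Simon's clusters and use the indices to decide determinacy.

### 2.1 The index of a cluster

Identify each equation with its partner under $M$, and draw an arc $v\to f$ of *weight* $k$ for each $(f,v,k)\in\mathcal K$. The strongly connected components, regarded as sets of variables and equations, are the *clusters*. They do not depend on $M$ (Blom et al., 2021). The *causal ordering graph* $\mathrm{CO}$ has an arrow $S\to S'$ between distinct clusters if a variable of $S$ appears in an equation of $S'$. For a union $D$ of clusters, $\Phi_D$ and $T_D$ denote the corresponding diagonal blocks.

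**Definition 2.** The *index* $\kappa(S)$ of a cluster is the winding number of $\det\Phi_S(z)$ around $0$ as $z$ traverses the unit circle counterclockwise. The index of a union of clusters is the sum of their indices. A union of clusters, possibly empty, is *ancestral* if no arrow enters it. It is *balanced* if it is ancestral and has index $0$.

The *roots* of $S$ are the nonzero zeros of $\det\Phi_S$. A root is *stable* if it lies inside the unit circle. Let $n_S$ be the number of roots, with multiplicity, and let $z^{-p_S}$ be the lowest power in $\det\Phi_S$. By the argument principle,

$$
\kappa(S)=\#\{\text{stable roots of }S\}-p_S. \tag{2}
$$

In a generic system the power $z^0$ occurs in $\det\Phi_S$ by (A1), so $0\le p_S\le n_S$.

**Definition 3.** A cluster $S$ of a generic system is *flexible* if $\kappa(S)=0$, or if any $\min\{|\kappa(S)|+1,\,n_S\}$ of its roots are algebraically independent over $\mathbb Q$. A system is *regular* if it is generic and all its clusters are flexible.

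Flexibility can often be verified by inspection.

**Proposition 4.** *A cluster $S$ of a generic system is flexible in each of the following cases.*

1. *$|\kappa(S)|\le1$.*
2. *$S$ has no gaps: for all $f,v\in S$, the set $\{k:(f,v,k)\in\mathcal K\}$ is empty or is an interval of integers containing $0$.*

No condition is placed on the leads and lags that connect different clusters.

### 2.2 A criterion for determinacy

The relevant condition is that no ancestral set lacks degrees of freedom, and that none are left over in total:

$$
\kappa(D)\ge0\ \text{ for every ancestral set }D,\qquad \kappa(V\cup F)=0. \tag{H}
$$

**Theorem 5.** *For every system, with the minimum taken over ancestral sets,*

$$
\operatorname{codim}\operatorname{ran}T\ \ge\ -\min_D\kappa(D),\qquad
\dim\ker T\ \ge\ \kappa(V\cup F)-\min_D\kappa(D).
$$

*For a regular system both inequalities are equalities. In particular, every determinate system satisfies (H), and a regular system is determinate if and only if it satisfies (H).*

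The difficulty is that the same coefficients recur at every date, so the usual matching argument for generic matrices does not apply. The proof in Appendix B has two steps. Within a cluster, Galois theory shows that it does not matter which roots are the stable ones. Between clusters, we specialize the coefficients so that each surplus stable root coincides with an unstable root of a descendant. Resonance then moves the surplus solution into the descendant, and the problem splits into single clusters.

**Example 2.** Suppose that a generic system has two clusters, with $\kappa(S)=1$ and $\kappa(S')=-1$. The total root count is correct. By Theorem 5 the system is determinate if $S\to S'$, whatever the leads and lags. It is not determinate if $S'\to S$ or if the clusters are unconnected.

Filling the gaps of a pattern and perturbing the coefficients slightly makes any system regular, without changing $\mathcal B$ or the indices. The bounds in Theorem 5 are therefore the best that these data can give.

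## 3. Extending the causal ordering algorithm

Condition (H) involves exponentially many sets, but one flow computation decides it. A *balancing flow* assigns a nonnegative number to each arrow of $\mathrm{CO}$ so that at every cluster $S$ the outflow minus the inflow equals $\kappa(S)$.

> **Algorithm 1: Causal ordering via a balancing flow.**
>
> *Input:* the graph $\mathrm{CO}$ and the indices of its clusters.
>
> 1. Find a balancing flow. If there is none, report that the system is not determinate.
> 2. For each arrow $S\to S'$ with positive flow, add the arrow $S'\to S$.
> 3. Merge each strongly connected component into one *block*, and keep the arrows between different blocks.
>
> *Output:* the *balanced ordering graph* $\mathrm{BO}$.

Given the indices, the algorithm runs in polynomial time. If all indices vanish, the flow is zero and $\mathrm{BO}=\mathrm{CO}$.

**Theorem 6.** *A balancing flow exists if and only if (H) holds. In that case $\mathrm{BO}$ does not depend on the choice of flow, and the unions of blocks that no arrow of $\mathrm{BO}$ enters are exactly the balanced sets.*

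We say that there is a *directed path* from $f$ to $v$ in $\mathrm{BO}$ if the block of $f$ equals or is an ancestor of the block of $v$, and likewise for $\mathrm{CO}$. For $Z\subseteq V$, let $\langle Z\rangle$ be the smallest balanced set containing $Z$. It consists of the blocks that meet $Z$ and their ancestors.

## 4. Markov property

Let the system be determinate, and let the inputs $U_f$, $f\in F$, be independent random elements of $\ell^2$. Each may have arbitrary dependence over time. Put $X=T^{-1}U$, so that each $X_v$ is a random path.

**Definition 7.** Let $A,B,C\subseteq V$ be disjoint. We say that $C$ *separates* $A$ and $B$ if every path from $A$ to $B$ in the subgraph of $\mathcal B$ induced by $\langle A\cup B\cup C\rangle$ contains a vertex of $C$.

**Theorem 8.** *Consider a determinate system and disjoint sets $A,B,C\subseteq V$.*

1. *If $C$ separates $A$ and $B$, then $X_A\perp\!\!\!\perp X_B\mid X_C$ for all independent inputs.*
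2. *If the system is regular and $C$ does not separate $A$ and $B$, then this conditional independence fails for some independent Gaussian inputs with full support in $\ell^2$.*

In regime I of Example 1, the set $\langle\{g,\pi\}\rangle$ omits the fiscal cluster, so $g$ and $\pi$ are separated by the empty set. In regime II it contains the path $g-f_b-\pi$.

## 5. Causal implications

We now consider soft interventions on equations and perfect interventions on clusters, in the sense of Blom et al. (2021).

### 5.1 The effects of soft interventions

For a determinate system write $G=T^{-1}$. For $F_1\subseteq F$ and $V_1\subseteq V$, the operator $G_{V_1F_1}$ maps a change in the inputs of $F_1$ to the resulting change in the paths of $V_1$. Its rank counts the independent ways in which these inputs can move these variables.

**Theorem 9.** *For every determinate system,*

$$
\operatorname{rank}G_{V_1F_1}\ \le\ \min\{\kappa(D):D\text{ ancestral},\ V_1\subseteq D,\ F_1\cap D=\emptyset\},
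$$

*where $\min\emptyset=\infty$. For a regular determinate system equality holds.*

**Corollary 10.** *In a regular determinate system, the effect $G_{vf}$ of the input of $f$ on $v$*

1. *has infinite rank if there is a directed path from $f$ to $v$ in $\mathrm{CO}$;*
2. *has finite nonzero rank if there is such a path in $\mathrm{BO}$ but not in $\mathrm{CO}$;*
3. *is zero if there is no such path in $\mathrm{BO}$.*

*The third statement needs no regularity. In that case $x_v$ is also unchanged in every solution of any system obtained by replacing equation $f$.*

Thus Simon's ordering keeps an exact meaning in regular determinate systems: it describes the effects of infinite rank. The effects that it misses are transmitted through finitely many numbers.

### 5.2 The effects of perfect interventions

Let $Q$ be a union of clusters. The *perfect intervention* $\mathrm{do}(Q)$ replaces each equation $f$ in $Q$ by $x_{M(f)}=\xi_f$. The path $\xi_f\in\ell^2$ is the input of the new equation.

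**Theorem 11.**

1. *If the intervened system is determinate, then the graph obtained by deleting $Q$ from $\mathrm{CO}$ has a balancing flow. For regular systems the converse holds.*
2. *If the original system is determinate and $Q$ is a union of blocks, then the intervened system is determinate. Its balanced ordering graph is obtained by splitting $Q$ into matched pairs and deleting the arrows into them. A variable is unaffected if there is no directed path to it from $Q$ in $\mathrm{BO}$. If the original system is regular, every other variable depends on $\xi$.*

In particular, intervening on a single cluster of nonzero index always destroys determinacy.

## 6. Discussion

### 6.1 Are the assumptions needed?

One might expect (H) to be sufficient for every generic system. It is not.

**Example 3.** Let $0<|\alpha|,|\beta|<1<|\gamma|,|\delta|$, and consider

$$
\begin{aligned}
x_1(t+7)-\alpha x_1(t)&=u_1(t),\\
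x_2(t+8)-\beta x_2(t)&=u_2(t),\\
x_3(t)-\gamma x_3(t-9)-x_1(t)-x_2(t-4)&=u_3(t),\\
x_4(t)-\delta x_4(t-6)-x_2(t)&=u_4(t).
\end{aligned}
$$

The indices are $7,8,-9,-6$. Sending $7$ units along $1\to3$, two along $2\to3$ and six along $2\to4$ gives a balancing flow. Nevertheless the system is never determinate (Appendix B.6). Every generic system with this pattern and these indices takes this form after rescaling its equations and variables. Hence flexibility cannot be omitted from Theorem 5.

Nor can (A1). The equations $x_1(t+1)=u_1(t)$ and $x_2(t-1)+x_1(t+1)=u_2(t)$ have indices $1$ and $-1$ and satisfy (H), but $x_1(0)$ appears in neither.

### 6.2 Rational expectations

Consider the model $\sum_{v,k}a_{fvk}\,\mathbb E_tX_v(t+k)=U_f(t)$ for $t\in\mathbb Z$. Let $X$ and $U$ be square integrable, adapted, and jointly stationary with the process that generates the filtration. The *forecast revision* at date $s$ is the path

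$$
\Delta_sX(j)=\mathbb E_sX(s+j)-\mathbb E_{s-1}X(s+j),\qquad j\ge0.
$$

It is almost surely square summable, by stationarity and orthogonality of martingale increments. Applying $\mathbb E_s-\mathbb E_{s-1}$ to the model at date $s+j$ gives $T\Delta_sX=\Delta_sU$. Our results therefore describe how news propagates in such models.

If the filtration is generated by independent processes, one per equation, and each $U_f$ is adapted to its own process, then the revisions $\Delta_sU_f$ are independent. Theorem 8(1) then applies to $\Delta_sX$. We do not claim that it applies to the realized series alone.

### 6.3 Nonlinear equations

Replace the left-hand side of (1) by a continuously differentiable function of the same arguments that vanishes at $0$.

**Corollary 12.** *Suppose that the linearization at $0$ is a determinate system. Then every sufficiently small input in $\ell^2(F)$ has a unique small solution, and $x_v$ depends only on the inputs of the equations in $\langle\{v\}\rangle$. If the linearization is regular, $x_v$ depends on each of these inputs.*

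## 7. Conclusion and future work

In linear equations that look ahead, a cluster can pass degrees of freedom to its descendants, and causal influence then travels in the opposite direction. For regular systems, a flow on Simon's graph accounts for this exactly. It decides unique solvability and yields the effects of interventions and the implied conditional independences.

Two questions remain open. Example 3 shows that for clusters that are not flexible, determinacy can depend on the arithmetic of the lags, and we have no criterion for that case. It would also be useful to have a complete Markov property for realized series when forecasts are not observed.

## Appendix A. Preliminaries

We use the following two theorems.

**Theorem 13** (Gohberg and Krein, 1958; Gohberg and Fel'dman, 1974, Chapter VIII). *If $\det\Phi$ has no zero on the unit circle, then $T$ has closed range, its kernel and cokernel are finite dimensional, and $\dim\ker T-\operatorname{codim}\operatorname{ran}T$ equals the winding number of $\det\Phi$.*

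**Theorem 14** (Esterov, 2019, Theorem 1.5). *Let $\mathcal A_1,\dots,\mathcal A_n\subset\mathbb Z^n$ be finite. Suppose that the differences within these sets together generate $\mathbb Z^n$, and that for $0<j<n$ the differences within any $j$ of them generate a lattice of rank greater than $j$. Then the general system of $n$ Laurent polynomial equations with these supports has the full symmetric group as the monodromy group of its solutions in $(\mathbb C\setminus\{0\})^n$.*

The monodromy group is the Galois group over the field of complex rational functions of the coefficients (Harris, 1979). It is unchanged if the constants $\mathbb C$ are replaced by the algebraic numbers $\bar{\mathbb Q}$.

We also use the deficiency form of Hall's theorem (Ore, 1955). A maximum matching in a bipartite graph leaves $\max_J(|J|-|\mathrm{adj}(J)|)$ vertices of one side unmatched, where $J$ ranges over the subsets of that side.

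Finally, for $\Omega\subset\mathbb C$ let $\mathrm{cl}(\Omega)$ be the algebraic closure of $\mathbb Q(\Omega)$. The following facts hold for subsets $\Omega_i$ of an algebraically independent set (Lang, 2002, Chapter VIII).

* **(F1)** An injection $\Omega_1\to\Omega_2$ extends to an embedding $\mathrm{cl}(\Omega_1)\to\mathrm{cl}(\Omega_2)$ that fixes $\bar{\mathbb Q}$.
* **(F2)** $\mathrm{cl}(\Omega_1)\cap\mathrm{cl}(\Omega_2)=\mathrm{cl}(\Omega_1\cap\Omega_2)$.
* **(F3)** If the $\Omega_i$ are disjoint, the fields $\mathrm{cl}(\Omega_i)$ are linearly disjoint over $\bar{\mathbb Q}$. Hence embeddings of these fields into $\mathbb C$ that fix $\bar{\mathbb Q}$ combine to a homomorphism on the ring they generate.

## Appendix B. Proofs

In B.1–B.3, paths and coefficients may be complex. For real coefficients this does not change the dimensions in Theorem 5.

### B.1 Reduction to a finite matrix

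For a finite set $R\subset\mathbb C\setminus\{0\}$, let $H(R)$ be the space of vector sequences

$$
x(t)=y(t)+\sum_{\lambda\in R}\lambda^t\xi_\lambda,\qquad t\ge0,
$$

with $y$ finitely supported. This representation is unique. The operator $T$ acts on $H(R)$ by (1), whether or not the sequences decay.

**Lemma 15.** *Suppose that $\det\Phi$ is not identically zero.*

1. *If $x\in H(R)$ and $Tx=0$, then $\Phi(\lambda)\xi_\lambda=0$ for all $\lambda\in R$.*
2. *$T$ is injective on $H(R)$ if and only if a certain finite matrix has full column rank. Its entries are integer polynomials in $a$ and in $\lambda^{\pm1}$, $\lambda\in R$, and these polynomials depend only on $\mathcal K$ and $|R|$.*
3. *If the nonzero zeros of $\det\Phi$ are simple, then the kernel of $T$ in $\ell^2(V)$ lies in $H(R)$, where $R$ is the set of stable roots.*

*Proof.* Let $n=|V|$, and let $h\ge1$ bound all $|k|$ in the pattern. For large $t$ we have $(Tx)(t)=\sum_\lambda\lambda^t\Phi(\lambda)\xi_\lambda$, which gives part 1.

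If $Tx=0$, it follows that $(Ty)(t)=0$ for $t\ge h$. Put $\hat y(z)=\sum_t y(t)z^{-t}$. All exponents in $\Phi\hat y$ exceed $-h$. Multiplying by the adjugate of $\Phi$ shows that all exponents in $(\det\Phi)\hat y$ exceed $-nh$. The lowest exponent of $\det\Phi$ is at most $nh$, so $y(t)=0$ for $t\ge2nh$. The kernel on $H(R)$ is thus described by the unknowns $\xi_\lambda$ and $y(t)$, $t<2nh$, subject to $\Phi(\lambda)\xi_\lambda=0$ and to $(Tx)(t)=0$ for $t<(2n+1)h$. This proves part 2.

For part 3, apply the adjugate as a difference operator. For large $t$, each component of a kernel element satisfies the scalar recurrence given by $\det\Phi$. It is therefore eventually a combination of the sequences $\lambda^t$, and square summability leaves only stable roots. ∎

By part 2, injectivity on $H(R)$ is preserved when a field embedding is applied to $a$ and $R$.

### B.2 A single cluster

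A nonempty pattern with $n$ equations and $n$ variables is *indecomposable* if any $j$ equations, $0<j<n$, contain at least $j+1$ variables. Clusters are indecomposable. The next two lemmas do not assume (A1) or (A2).

**Lemma 16.** *For an indecomposable pattern with generic coefficients, no cofactor of $\Phi(z)$ is identically zero. Every root $\lambda$ is simple and transcendental, and the nonzero left and right null vectors of $\Phi(\lambda)$ have no zero entries.*

*Proof.* First regard the nonzero entries of $\Phi$ as indeterminates. By Hall's theorem every cofactor is nonzero, so every indeterminate occurs in the determinant. The determinant is irreducible, by the following classical argument. It is homogeneous of degree one in each row and each column, so in a factorization the indeterminates of a row or column all belong to one factor. As the bipartite graph is connected, the other factor is constant.

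The entries of $\Phi$, together with all but one coefficient from each entry, are polynomial coordinates of $\bar{\mathbb Q}[a][z^{\pm1}]$ over $\bar{\mathbb Q}[z^{\pm1}]$. Hence $\det\Phi$ is irreducible in this ring. It divides no cofactor, since cofactors have smaller degree in $a$. If there are roots, Gauss's lemma gives the same two statements in $\bar{\mathbb Q}(a)[z^{\pm1}]$. So the roots are simple and no cofactor vanishes at a root. The rows and columns of the adjugate give the null vectors.

For algebraic $\nu\ne0$, the value $\det\Phi(\nu)$ is a nonzero polynomial in $a$ over $\bar{\mathbb Q}$. Thus $\nu$ is not a root. ∎

For $I\subseteq F$, let $\Gamma_I\subseteq\mathbb Z^V\times\mathbb Z$ be generated by the vectors $(e_v-e_{v'},k-k')$ with $(f,v,k),(f,v',k')\in\mathcal K$ and $f\in I$. Call the pattern *reduced* if $\Gamma_F=\{(m,k):\sum_vm_v=0\}$.

**Lemma 17.** *For a reduced indecomposable pattern with generic coefficients, the Galois group of the roots over $\bar{\mathbb Q}(a)$ is the full symmetric group.*

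*Proof.* We use induction on $n$, as in the proof of Theorem 1.19 of Esterov (2019). Consider the equations $\Phi(z)x=0$ with one coordinate of $x$ set to $1$. These are $n$ Laurent polynomial equations in $n$ unknowns with independent coefficients. By Lemma 16, their solutions with nonzero coordinates correspond bijectively to the roots. If $\operatorname{rank}\Gamma_I>|I|$ whenever $0<|I|<n$, then Theorem 14 applies. This includes the case $n=1$.

Otherwise choose such an $I$ with $\operatorname{rank}\Gamma_I\le|I|$. Each connected component of the graph formed by $I$ and its variables has more variables than equations. The projection of $\Gamma_I$ to $\mathbb Z^V$ has rank equal to the number of these variables minus the number of components, which is at least $|I|$. So the projection is injective, and each component has exactly one more variable than it has equations. Replace $I$ by one component, and let $J$ be its set of variables.

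By injectivity there are integers $b_v$, $v\in J$, such that $k+b_v$ is constant over the terms $(f,v,k)$ of each $f\in I$. Up to powers of $z$, the equations in $I$ are then a constant linear system in the unknowns $z^{-b_v}x_v$. All its maximal minors are nonzero by Hall's theorem. Its solutions are therefore

$$
x_v=c_vz^{b_v}y\qquad(v\in J),
$$

where $y$ is free and the $c_v\neq0$ are rational functions of the coefficients of $I$.

Substitute this in the other equations. The result is a smaller square system with the same roots, and it satisfies the hypotheses of the lemma:

* Its coefficients $a'$ are nonzero linear forms in disjoint sets of the remaining coefficients, with weights $c_v$ or $1$. So $a'$ is generic, and $\bar{\mathbb Q}(a)$ is purely transcendental over $\bar{\mathbb Q}(a')$.
* It is indecomposable. A nonempty proper set $I'$ of its equations that avoids $J$ keeps its variables. One that meets $J$ has $|\mathrm{adj}(I\cup I')|-|I|\ge|I'|+1$ variables.
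* It is reduced. Its lattice is the image of $\Gamma_F$ under the map that sends $(e_v,0)$ to $(e_y,b_v)$ for $v\in J$ and fixes the other basis vectors.

By induction the Galois group over $\bar{\mathbb Q}(a')$ is symmetric. A purely transcendental extension does not change it. ∎

Now let $S$ be a cluster of a generic system, with coefficients $a_S$. Its *period* $d$ is the greatest common divisor of the weights of its directed cycles. If $d=0$, then $\det\Phi_S$ is constant and there are no roots.

If $d\ge1$, let $b_v$ be the weight of some path in $S$ from a fixed vertex to $v$. Every arc $v\to f$ of weight $k$ satisfies $k+b_v-b_f\equiv0\pmod d$. Conjugating $\Phi_S(z)$ by $\operatorname{diag}(z^{b_v})$ therefore gives a matrix $\Psi(z^d)$, where $\Psi$ has period $1$, and

$$
\det\Phi_S(z)=\det\Psi(z^d). \tag{3}
$$

The pattern of $\Psi$ is reduced. Indeed, by (A1) its lattice contains $(e_v-e_f,k)$ for each arc $v\to f$ of weight $k$. Integer combinations of sums over cycles give $(0,1)$, and connectedness gives the rest. By Lemma 17, *the Galois group over $\bar{\mathbb Q}(a_S)$ realizes every permutation of the $d$-th powers of the roots of $S$.*

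**Lemma 18.** *Let $S$ be a cluster of a generic system, and let $R$ be a set of $p_S$ of its roots. If $d\ge2$, assume that $R$ is invariant under multiplication by $d$-th roots of unity. Then $T_S$ is injective on $H(R)$.*

*Proof.* By (A1) we can choose generic real coefficients $a^\circ$ for the pattern of $S$ so that both the symbol on the unit circle and the operator $T^\circ$ are close to the identity. Then $T^\circ$ is invertible and the index is zero. By (2) and (3), the set $R^\circ$ of its stable roots has $p_S$ elements and has the stated invariance. Since $H(R^\circ)$ consists of square-summable sequences, $T^\circ$ is injective on it.

Extend $a^\circ\mapsto a_S$ to an isomorphism of algebraic closures that fixes $\bar{\mathbb Q}$. After composition with a Galois automorphism, it maps the $d$-th powers of $R^\circ$ to those of $R$, and hence $R^\circ$ to $R$. (For $d=0$ both sets are empty.) Lemma 15(2) completes the proof. ∎

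**Proof of Proposition 4.** *Case 1.* We may assume $|\kappa(S)|=1$. By (2) and (3) the index is a multiple of the period, so $d=1$. If $n_S=1$, Lemma 16 suffices. Otherwise, suppose that distinct roots $\lambda,\mu$ satisfy $q(\lambda,\mu)=0$ for a nonzero rational polynomial $q$.

Take $s$ transcendental over $\mathrm{cl}(a_S)$. The coefficients $s^{-k}a_{fvk}$ are generic, and their roots are $s$ times the old ones. By (F1) and Lemma 17, an isomorphism maps $(\lambda,\mu)$ to $(s\lambda,s\mu)$. Hence $q(s\lambda,s\mu)=0$. Every homogeneous part of $q$ then vanishes at $(\lambda,\mu)$, so $\lambda/\mu\in\bar{\mathbb Q}$.

By Lemma 17 again, all ordered pairs of distinct roots have this same ratio. This forces $n_S=2$ and $\mu=-\lambda$. As $z^0$ occurs in $\det\Phi_S$, all its exponents are even. But a simple directed cycle of weight $k$, completed by edges of $M$, contributes a term in $z^k$, and generic terms do not cancel. So all cycles have even weight, contradicting $d=1$.

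*Case 2.* We show that, as the coefficients range over $\mathbb C$, the determinant ranges over all Laurent polynomials with exponents in $[-p_S,n_S-p_S]$. Its $n_S+1$ coefficients are then algebraically independent at a generic point, and hence so are its $n_S$ roots.

We use the fact that a complex Laurent polynomial with exponents in a sum of intervals is a product of Laurent polynomials with exponents in the separate intervals. Choose perfect matchings $M_1,M_2$ of $S$ that attain the lowest and the highest exponent, and set all other entries to zero. Up to sign, the determinant is a product over the components of $M_1\cup M_2$. A common edge contributes its entry. A cycle contributes $\psi_1\pm\psi_2$, where $\psi_i$ is the product of its entries in $M_i$.

Each $\psi_i$ is an arbitrary Laurent polynomial on an interval containing $0$. So $\psi_1\pm\psi_2$ is arbitrary on the union of the two intervals, which is an interval. The sum of the intervals of all components contains $-p_S$ and $n_S-p_S$, and the claim follows. ∎

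### B.3 Determinacy and the balancing flow

Consider a regular system. In each cluster with $\kappa(S)>0$, choose $\kappa(S)$ stable roots and call them *surplus*. In each cluster with $\kappa(S)<0$, choose $-\kappa(S)$ unstable roots and call them *vacant*. This is possible by (2), since $0\le p_S\le n_S$.

Let $R_S$ consist of the stable roots of $S$, with the surplus roots removed and the vacant roots added. It has $p_S$ elements, and

$$
T_S\text{ is injective on }H(R_S). \tag{4}
$$

This follows from Lemma 18. If $\kappa(S)=0$, the stable roots have the required invariance by (3). If $\kappa(S)\ne0$, the period is $1$, because a period $d\ge2$ would give two roots with algebraic ratio, contrary to flexibility.

Different clusters have no common roots, by Lemma 16 and (F2). Hence all nonzero zeros of $\det\Phi$ are simple.

**Lemma 19.** *Suppose that some surplus roots are paired with distinct vacant roots, each in a descendant of the cluster of its partner. Let $R$ be the set of all stable roots except the unpaired surplus roots. Then $T$ is injective on $H(R)$.*

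*Proof.* Call a root *marked* if it belongs to a pair. By flexibility and Lemma 16, the marked roots of a cluster are algebraically independent, and each of its other roots is transcendental over them.

*Step 1: making paired roots coincide.* Extend the marked roots of $S$ to a transcendence basis $\Omega_S$ of $\mathrm{cl}(a_S)$. Let $c$ be the family of coefficients that connect different clusters. The sets $\Omega_S$ and $c$ are disjoint, and their union $\Omega$ is algebraically independent.

Define $\sigma:\Omega\to\Omega$ by sending each marked surplus root to its partner and fixing everything else. This map is injective on each $\Omega_S$, so by (F1) it extends to an embedding of each field $\mathrm{cl}(a_S)$. By (F3) these embeddings and the identity on $\mathrm{cl}(c)$ combine to a ring homomorphism, also denoted $\sigma$. Let $\Phi^*$ and $T^*$ be the symbol and operator with coefficients $\sigma(a)$. Each cluster, taken alone, still has generic coefficients, and its roots are the images of the old roots.

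*Step 2: no other roots coincide.* Suppose that $\sigma(\lambda)=\sigma(\mu)$ for roots of different clusters $S$ and $S'$. By (F2) this value is algebraic over $\sigma(\Omega_S)\cap\sigma(\Omega_{S'})$, a set of images of marked roots of $S$. As $\sigma$ is an embedding on $\mathrm{cl}(a_S)$, the root $\lambda$ is algebraic over the marked roots of $S$, and hence is marked. The same holds for $\mu$. So $\lambda$ and $\mu$ form a pair.

*Step 3: resonance.* Let $\nu$ be the common image of a surplus root of $S$ and its partner in $S'$. We claim that

$$
\Phi^*(\nu)\xi=0\quad\Longrightarrow\quad\xi_S=0. \tag{5}
$$

For any other cluster $S''$ we have $\nu\in\Omega\setminus\sigma(\Omega_{S''})$, so $\nu$ is transcendental over the coefficients of $\Phi^*_{S''}$. By Lemma 16, $\Phi^*_{S''}(\nu)$ is invertible and its inverse has no zero entries.

Solve $\Phi^*(\nu)\xi=0$ in a topological order of the clusters. We find that $\xi$ vanishes before $S$, and that $\xi_S=\theta\xi^0$ for a scalar $\theta$ and a fixed null vector $\xi^0$. Between $S$ and $S'$, each entry of $\xi$ is $\theta$ times a polynomial in $c$. Multiplying the equations of $S'$ by a left null vector $\eta$ of $\Phi^*_{S'}(\nu)$ gives $\theta\,q(c)=0$, where $q$ is a polynomial over $\mathrm{cl}(\Omega\setminus c)$.

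To see that $q$ is not the zero polynomial, choose a directed path from $S$ to $S'$. Set one connecting coefficient on each of its arrows to $1$, and all other connecting coefficients to $0$. Up to sign, the value of $q$ is then a product of a power of $\nu$, an entry of $\xi^0$, an entry of $\eta$, and entries of the inverses above. All these factors are nonzero. Since $c$ is algebraically independent over $\mathrm{cl}(\Omega\setminus c)$, we get $q(c)\ne0$. So $\theta=0$, proving (5).

*Step 4: conclusion.* The set $R$ contains no vacant root, so $\sigma$ is injective on $R$ by Step 2. Suppose that $0\ne x\in H(\sigma(R))$ and $T^*x=0$. Let $S$ be the first cluster in the topological order with $x_S\ne0$. Then $T^*_Sx_S=0$.

By Lemma 15(1), each exponential in $x_S$ has base $\sigma(\mu)$ for a root $\mu$ of $S$. By Step 2, either $\mu\in R$ or $\mu$ is vacant. Every surplus root in $R$ is paired, so by (5) and Lemma 15(1) the root $\mu$ is not surplus. Thus $x_S\in H(\sigma(R_S))$. Applying the embedding $\sigma$ of $\mathrm{cl}(a_S)$ to (4) gives $x_S=0$, a contradiction.

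Hence some maximal minor of the matrix in Lemma 15(2) is nonzero at $(\sigma(a),\sigma(R))$. This value is the image under $\sigma$ of the same minor at $(a,R)$, which is therefore nonzero. ∎

**Proof of Theorem 5.** If $D$ is ancestral, then $(Tx)_D=T_Dx_D$. By Theorem 13,

$$
\operatorname{codim}\operatorname{ran}T\ge\operatorname{codim}\operatorname{ran}T_D\ge-\kappa(D).
$$

Since $\dim\ker T-\operatorname{codim}\operatorname{ran}T=\kappa(V\cup F)$, both inequalities follow.

Now let the system be regular. Join each surplus root to all vacant roots in descendant clusters, and take a maximum matching. Let $\varepsilon$ be the number of unpaired surplus roots. For a set $J$ of surplus roots, let $E$ be the union of their clusters and all descendants of these. Then $|J|-|\mathrm{adj}(J)|\le\kappa(E)$, and the complement of $E$ is ancestral. By the deficiency form of Hall's theorem,

$$
\varepsilon\le\kappa(V\cup F)-\min_D\kappa(D). \tag{6}
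$$

By Lemmas 15(3) and 19, an element of $\ker T$ is determined by its vectors $\xi_\lambda$ at the unpaired surplus roots. Each of these lies in the one-dimensional kernel of $\Phi(\lambda)$. So $\dim\ker T\le\varepsilon$, and both inequalities are equalities. ∎

**Proof of Theorem 6.** Given a balancing flow, the index of an ancestral set equals the total flow leaving it. This gives (H). Conversely, assume (H). The count leading to (6) is purely combinatorial, so it applies with $|\kappa(S)|$ tokens in place of roots. It gives a matching that covers all surplus tokens, and hence all vacant tokens. Send one unit along a directed path for each pair.

A union of clusters is balanced exactly when no arrow enters it and no flow leaves it. This means that no arrow enters it after step 2 of the algorithm, which gives the stated description. Two clusters lie in one block exactly when they belong to the same balanced sets. So the output does not depend on the flow. ∎

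### B.4 Effects of interventions

If the system is determinate and $D$ is ancestral, then $T_D$ is surjective because $T$ is. Theorem 13 gives

$$
\dim\ker T_D=\kappa(D). \tag{7}
$$

In particular, $T_D$ is invertible when $D$ is balanced.

**Proof of Theorem 9.** Let $D$ be ancestral, with $V_1\subseteq D$ and $F_1\cap D=\emptyset$. If $u$ is supported on $F_1$, then $(Gu)_D\in\ker T_D$. So (7) gives the upper bound.

Let the system be regular, and let $m$ be a positive integer not exceeding the minimum. Enlarge the system by $m$ *sources* $s_j$ and $m$ *sinks* $y_j$, whose equations have left-hand sides

$$
\alpha_js_j(t+1)+\alpha_j's_j(t),\qquad
\beta_jy_j(t)+\beta_j'y_j(t-1)+\sum_{v\in V_1}\gamma_{jv}x_v(t).
$$

Also add a multiple of each $s_j(t)$ to each equation in $F_1$. Choose the new coefficients so that the enlarged system is generic, with $|\alpha'_j|<|\alpha_j|$ and $|\beta'_j|>|\beta_j|$. The old clusters are unchanged. Sources are clusters of index $1$ and sinks are clusters of index $-1$. By Proposition 4 the enlarged system is regular.

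It satisfies (H). Its total index is zero. Consider one of its ancestral sets, whose old part $D$ is ancestral in the original system. If the set contains no sink, its index is at least $\kappa(D)\ge0$. If $D$ meets $F_1$, the set contains all sources, and the same bound holds. In the remaining case $V_1\subseteq D$ and $F_1\cap D=\emptyset$, so the index is at least $\kappa(D)-m\ge0$. By Theorem 5 the enlarged system is determinate.

The homogeneous source equations have an $m$-dimensional space of solutions $s$. Moving their terms to the right-hand side turns each $s$ into an input $u(s)$ supported on $F_1$. If $\operatorname{rank}G_{V_1F_1}<m$, some $s\ne0$ has $(Gu(s))_{V_1}=0$. Then $(s,Gu(s),0)$ is a nonzero solution of the enlarged homogeneous system, a contradiction. ∎

**Proof of Corollary 10.** The minimum in Theorem 9 is infinite exactly when every ancestral set containing $v$ contains $f$. By Theorem 6 it is zero exactly when $f\notin D=\langle\{v\}\rangle$. In that case the equations of $D$ force $x_D=T_D^{-1}u_D$, whatever replaces $f$. ∎

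**Proof of Theorem 11.** The intervened system is determinate exactly when the system with the equations and variables of $Q$ deleted is determinate. Deletion leaves the other clusters and their indices unchanged, and it preserves regularity. Part 1 follows from Theorems 5 and 6.

For part 2, order the blocks topologically. Each initial segment is balanced, so by (7) all diagonal blocks of $T$ in this order are invertible. Deleting some of them leaves an invertible triangular operator. Positive flow occurs only within blocks, so the old flow outside $Q$ is a balancing flow for the intervened system. This gives the stated graph.

A variable with no directed path from $Q$ lies in a balanced set disjoint from $Q$, whose equations are unchanged. If the original system is regular, so is the intervened system after its new equations are multiplied by generic constants. Corollary 10 then gives the last statement. ∎

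**Proof of Corollary 12.** The supremum norm is bounded by the $\ell^2$ norm, so the equations define a continuously differentiable map near $0$ in $\ell^2(V)$, with derivative $T$ at $0$. Apply the inverse function theorem to this map and, using (7), to the equations of $\langle\{v\}\rangle$ alone. Local uniqueness shows that $x_v$ depends only on the inputs of these equations. The derivative of the solution map at $0$ is $G$, so Corollary 10 gives the last statement. ∎

### B.5 Markov property

**Proof of Theorem 8(1).** Let $D=\langle A\cup B\cup C\rangle$. By (7), $X_D=T_D^{-1}U_D$, so we may assume that $D$ is the whole system. Separation gives partitions $V\setminus C=V_1\sqcup V_2$ and $F=F_1\sqcup F_2$, with $A\subseteq V_1$ and $B\subseteq V_2$, such that the equations in $F_i$ contain only variables of $V_i\cup C$.

The space $N_i=T\ell^2(V_i)$ is a closed subspace of $\ell^2(F_i)$. Write $U_{F_i}=Y_i+Z_i$, with $Y_i\in N_i$ and $Z_i$ in its orthogonal complement in $\ell^2(F_i)$. The bounded surjection $u\mapsto(Gu)_C$ has kernel $N_1\oplus N_2$. So $X_C$ is the image of $(Z_1,Z_2)$ under an isomorphism, and the two generate the same $\sigma$-algebra.

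Since $GY_i$ is supported on $V_i$, the paths $X_A$ are a function of $(Y_1,Z_1,Z_2)$, and $X_B$ is a function of $(Y_2,Z_1,Z_2)$. The pairs $(Y_1,Z_1)$ and $(Y_2,Z_2)$ are independent. Hence $Y_1\perp\!\!\!\perp Y_2\mid Z_1,Z_2$, and the claim follows. ∎

For the converse, let $N=\{u:(Gu)_C=0\}$. A partition $F=F_1\sqcup F_2$, with coordinate projections $P_1,P_2$, is *splitting* if for all $u\in N$,

$$
P_1u\in N,\qquad (GP_1u)_B=0,\qquad (GP_2u)_A=0. \tag{8}
$$

The next lemma is a linear counterpart of Garrabrant's (2021) characterization of independence under all product distributions.

**Lemma 20.** *If no partition is splitting, then $X_A\perp\!\!\!\perp X_B\mid X_C$ fails for some independent Gaussian inputs with full support.*

*Proof.* For each partition choose a vector $u\in N$ that violates (8). Let $E_f$ be the span of the $f$-components of these finitely many vectors. Put $E=\bigoplus_fE_f$ and $N_E=N\cap E$.

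Let $W=\bigoplus_fW_f$ be a positive definite form on $E$, and give $U$ the centred Gaussian law on $E$ with precision $W$. Its components are independent. Let $\alpha$ range over the functionals $u\mapsto(Gu)_v(t)$ with $v\in A$, and let $\beta$ range over those with $v\in B$. Let $g_\alpha,g_\beta\in N_E$ represent their restrictions to $N_E$ with respect to $W$. Then

$$
\operatorname{Cov}(\alpha(U),\beta(U)\mid X_C)=\beta(g_\alpha)=W(g_\alpha,g_\beta).
$$

Suppose that this vanishes for all $W,\alpha,\beta$. Let $\Pi$ be the $W$-orthogonal projection onto $N_E$. Differentiating in a symmetric block diagonal direction $\dot W$ gives

$$
\dot g_\alpha=-\Pi W^{-1}\dot Wg_\alpha,\qquad 0=\beta(\dot g_\alpha)=-\dot W(g_\alpha,g_\beta). \tag{9}
$$

As $\dot W$ is arbitrary, for each $f$ one of the components $g_{\alpha,f}$ and $g_{\beta,f}$ is zero. They are rational functions of $W$, so one of them is identically zero. Let $F_1$ be the set of $f$ for which some $g_{\alpha,f}$ is not identically zero, and let $F_2$ be its complement. All $g_\alpha$ are supported on $F_1$, and all $g_\beta$ on $F_2$.

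Fix $W$ such that for each $f\in F_1$ some $g_{\alpha,f}$ is nonzero. For this $\alpha$, as $\dot W$ ranges over the forms on $E_f$, the vector $W^{-1}\dot Wg_\alpha$ ranges over $E_f$. Since $\dot g_\alpha$ is supported on $F_1$, equation (9) shows that $\Pi$ preserves $P_1E$. Being self-adjoint, $\Pi$ commutes with $P_1$. So $P_1N_E\subseteq N_E$, and the supports of $g_\alpha$ and $g_\beta$ give (8) for all $u\in N_E$. This contradicts the choice of $E$.

Thus some conditional covariance is nonzero. Add $\epsilon U'$ to $U$, where $U'$ is independent of $U$ and has independent centred Gaussian components with full support. The conditional variance of a linear functional is the infimum of its residual variances over finite linear combinations of coordinates of $X_C$. Each residual variance decreases to its value at $\epsilon=0$ as $\epsilon\downarrow0$, so the infimum does too. By polarization the conditional covariance converges, and it is nonzero for small $\epsilon$. ∎

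**Proof of Theorem 8(2).** By Lemma 20 it suffices to show that a splitting partition forces separation. Put $Z=A\cup B\cup C$ and fix a variable $v\notin C$.

Form a new system by replacing $v$ with a copy $v_i$ in the equations of $F_i$, for $i=1,2$, and adding the equation

$$
f_0:\quad x_{v_1}(t)-x_{v_2}(t)=u_{f_0}(t).
$$

Eliminating one copy shows that the new system is determinate. It satisfies (A1), since the old partner of $v$ takes one copy and $f_0$ takes the other. The pair containing $f_0$ either joins the cluster of $v$ or forms a cluster with constant determinant. The other cluster determinants are unchanged up to sign. Multiplying $f_0$ and the column of its partner by two generic constants therefore makes the new system regular.

Given $w\in\ell^2$, let $x$ equal $w$ at $v$ and zero elsewhere. Then $Tx\in N$. Put $x'=GP_1Tx$. The solution of the new system with $u_{f_0}=w$ and all other inputs zero equals $w-x'_v$ at $v_1$, equals $-x'_v$ at $v_2$, and equals $-x'$ elsewhere. Indeed, the equations in $F_1$ are evaluated at $x-x'$, and those in $F_2$ at $-x'$.

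By (8), this solution vanishes on $Z\setminus\{v\}$. It also vanishes at $v_1$ if $v\in A$, and at $v_2$ if $v\in B$. So $f_0$ has no effect on these variables. By Theorem 9 they lie in a balanced set $\tilde D$ of the new system with $f_0\notin\tilde D$.

The set $\tilde D$ has equally many equations and variables, and it contains all variables of its equations. It cannot contain both copies of $v$. Otherwise its equations would outnumber their variables in the original system, contrary to (A1). Hence $\tilde D$ corresponds to an ancestral set of the original system with the same symbol, up to scaling. This set is balanced and contains $Z$, so it contains $\langle Z\rangle$.

It follows that the equations in $\langle Z\rangle$ that contain $v$ lie either all in $F_1$ or all in $F_2$. They lie in $F_1$ if $v\in A$, and in $F_2$ if $v\in B$. This holds for every $v\notin C$. A path in $\langle Z\rangle$ that starts in $A$ and avoids $C$ therefore meets only equations of $F_1$, and cannot reach $B$. ∎

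### B.6 Verification of Example 3

We construct a nonzero solution with $u=0$, using generating functions $\sum_tx(t)w^t$. The paths $x_2$ with generating functions

$$
\frac{(1-\delta w^6)(c_0+c_1w)}{1-\beta w^8}
$$

solve the second equation and admit a solution $x_4\in\ell^2$ of the fourth. They form a two-dimensional space and are supported on the residues $-2,-1,0,1$ modulo $8$.

Let $\mathcal W$ be the space of paths $x_3(t)-\gamma x_3(t-9)-x_1(t)$, where $x_3\in\ell^2$ and $x_1$ solves the first equation. It is closed by Theorem 13. A path $y$ orthogonal to $\mathcal W$ satisfies $y(t)=\gamma y(t+9)$, and its generating function vanishes where $w^7=\alpha$. That function is therefore

$$
\frac{(w^7-\alpha)(c_0'+c_1'w)}{1-w^9/\gamma},
$$

so $y$ is supported on the residues $-2,-1,0,1$ modulo $9$.

For $i,j\in\{-2,-1,0,1\}$ and $m\ge1$, write $x_2(i+8m)=\beta^m\xi_i$ and $y(j+9m)=\gamma^{-m}\eta_j$. The dates $t\ge0$ with $t-4\equiv i\pmod 8$ and $t\equiv j\pmod 9$ are

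$$
t=j+9(m+8l),\qquad m=i-j+4\in\{1,\dots,7\},\quad l\ge0.
$$

For these dates $t-4=i+8(m+9l)$. With $\theta=\beta/\gamma$ we obtain

$$
\sum_{t\ge0}x_2(t-4)\,y(t)=\frac{\theta^4}{1-\beta^9/\gamma^8}\Big(\sum_i\xi_i\theta^{i}\Big)\Big(\sum_j\eta_j\theta^{-j}\Big).
$$

Choose $x_2\ne0$ in the two-dimensional space with $\sum_i\xi_i\theta^i=0$. Then $x_2(\cdot-4)$ is orthogonal to every such $y$, so it lies in $\mathcal W$. This provides $x_1$ and $x_3$, and hence a nonzero element of $\ker T$. ∎
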